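\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\essinf}{\operatorname{ess\,inf}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\VaR}{\operatorname{VaR}}

\begin{document}

\title{Equivariance and elicitability}
\author{Claude}
\date{Autonomous unpublished manuscript}
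\maketitle

\begin{abstract}
A risk measure can only be elicitable if its level sets are convex under mixtures. Among law-invariant coherent risk measures, this condition is known to single out certain expectiles and the worst-case loss. In this paper, two of the four axioms of coherence, subadditivity and monotonicity, are removed from this result. We determine all law-invariant, translation invariant and positively homogeneous risk measures with convex level sets that are continuous in the supremum norm. Up to the sign, they are the $L^p$-quantiles, the weighted midranges, and a three-parameter family of quantiles in which ties are broken by comparing two power means. All of them are monotone, so monotonicity is a consequence of the other properties. For monotone risk measures continuity is automatic, and the classification holds without any regularity assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

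Let $Y$ be the profit from a financial position and $F_Y$ its distribution function. Its Value at Risk at level $\alpha\in(0,1)$ is
\[
\VaR_\alpha(Y)=-\inf\{x\in\R\;|\;F_Y(x)\ge\alpha\}.
\]
This risk measure is not coherent in the sense of \citet{Artzner1999}, since it is not subadditive. Expected shortfall is coherent, but it is not elicitable, that is, it is not the minimizer of an expected score \citep{Gneiting2011}. The obstruction is that a mixture of two distributions with the same expected shortfall may have a different one: the level sets are not convex.

\citet{Ziegel2016} showed that this obstruction is typical. Apart from the worst-case loss, the only law-invariant coherent risk measures with convex level sets are minus the expectiles of \citet{NeweyPowell1987} at levels $\tau\le1/2$. Related characterizations are known in several other classes. \citet{Weber2006} proved that monetary risk measures with convex upper and lower level sets are shortfall risk measures, under two regularity conditions. \citet{BelliniBignozzi2015} obtained shortfall risk measures from elicitability with a regular scoring function, and \citet{Delbaen2016} dispensed with Weber's conditions for convex risk measures. For distortion risk measures, \citet{KouPeng2016} found that convex level sets leave only the mean, the convex combinations of the lower and upper $\alpha$-quantile, and the convex combinations of essential infimum and supremum; see also \citet{WangZiegel2015}. \citet{WangWei2020} extended this to signed Choquet integrals, which need not be monotone.

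Each of these results rests on convexity, on comonotonic additivity, or on monotonicity together with regularity conditions. What coherent and distortion risk measures have in common is much less than that. They respond in the obvious way to the addition of cash and to a change of currency, and they are continuous in the supremum norm. Is this enough for a classification?

We show that it is; see Theorem \ref{thm:main}. There are exactly three families with convex level sets, and each has finitely many parameters. The first contains the expectiles and the second contains the worst-case loss. The third contains VaR and the mixed quantiles of Kou and Peng, together with a continuum of further functionals that are neither convex nor comonotonically additive. We do not assume monotonicity, but obtain it as a conclusion. Nor do we assume weak continuity or continuity along mixtures, either of which would exclude the second and the third family. To our knowledge, the classification is new even for monotone risk measures.

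Section \ref{sec:elicit} recalls the notion of elicitability, and Section \ref{sec:risk} introduces the three families. The classification, its consequences and its proof are given in Section \ref{sec:main}. The role of the remaining assumptions is discussed in Section \ref{sec:disc}.

\section{Elicitability}\label{sec:elicit}

Let $\cP$ be the class of probability measures on $\R$ with compact support, and $\cP_f$ the subclass of those with finite support. We consider single-valued functionals $\nu:\cP\to\R$, and we write $\nu(Y)$ for $\nu(P)$ if $Y$ has distribution $P$. Let $\cP_0\subset\cP$.

\begin{defn}
The functional $\nu$ is \emph{elicitable} relative to $\cP_0$ if there is a scoring function $s:\R\times\R\to[0,\infty)$ such that, for every $P\in\cP_0$, the value $\nu(P)$ is the unique minimizer of $x\mapsto\E_P\,s(x,Y)$.
\end{defn}

\begin{defn}
The functional $\nu$ has \emph{convex level sets} relative to $\cP_0$ if $\nu(P)=\nu(Q)=t$ implies $\nu(pP+(1-p)Q)=t$ whenever $p\in(0,1)$ and all three measures belong to $\cP_0$. If no class is named, then $\cP_0=\cP$.
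\end{defn}

Expected scores are linear in $P$, so an elicitable functional has convex level sets. This observation is due to \citet{Osband1985}; see also \citet{Lambert2008} and \citet{Gneiting2011}.

\section{Equivariant risk measures}\label{sec:risk}

A law-invariant risk measure $\rho$ on the space $L^\infty$ of an atomless probability space corresponds to the functional $\nu=-\rho$ on $\cP$. Translation invariance and positive homogeneity of $\rho$ amount to
\[
\nu(aY+b)=a\nu(Y)+b,\qquad a\ge0,\ b\in\R,
\]
and we then call $\nu$ \emph{equivariant}. We call $\nu$ \emph{monotone} if $X\le Y$ implies $\nu(X)\le\nu(Y)$, and \emph{continuous} if it is continuous on $L^\infty$ for the supremum norm. The latter is the same as continuity on $\cP$ for the metric
\[
d(P,Q)=\sup_{0<u<1}|F_P^{-1}(u)-F_Q^{-1}(u)|,
\]
where $F_P^{-1}$ is the quantile function. Indeed, $d(P,Q)$ is the minimum of $\|X-Y\|_\infty$ over all couplings of $P$ and $Q$. A monotone equivariant functional satisfies $|\nu(X)-\nu(Y)|\le\|X-Y\|_\infty$, so it is continuous. Unless stated otherwise, topological notions on $\cP$ refer to $d$.

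We now define the three families. For $\tau\in(0,1)$ and $r\in(0,\infty)$, let $\mu_{\tau,r}(Y)$ be the unique solution $x$ of
\begin{equation}\label{eq:mu}
\tau\,\E\big[(Y-x)^r\one\{Y>x\}\big]=(1-\tau)\,\E\big[(x-Y)^r\one\{Y<x\}\big].
\end{equation}
This is the \emph{$L^p$-quantile} of \citet{Chen1996} with $p=r+1$. For $r=1$ it is the $\tau$-expectile. For $\lambda\in[0,1]$, the \emph{weighted midrange} is
\[
m_\lambda(Y)=(1-\lambda)\essinf Y+\lambda\esssup Y.
\]

The third family involves power means. If $V$ takes its values in a compact subset of $(0,\infty)$, let $M_r(V)=(\E V^r)^{1/r}$ for real $r\ne0$, and
\[
M_0(V)=\exp(\E\log V),\quad M_{-\infty}(V)=\essinf V,\quad M_\infty(V)=\esssup V.
\]
The mean $M_r(V)$ is continuous in $r\in[-\infty,\infty]$. As a function of $V$ it is monotone, positively homogeneous and continuous, and it increases strictly when a positive constant is added. For independent $S$ and $V$ we have $M_r(SV)=M_r(S)M_r(V)$.

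Fix $\alpha\in(0,1)$ and let
\[
q^-(P)=\inf\{x\;|\;F_P(x)\ge\alpha\},\qquad q^+(P)=\inf\{x\;|\;F_P(x)>\alpha\}.
\]
The $\alpha$-quantiles of $P$ form the interval $[q^-(P),q^+(P)]$. We call its interior, which may be empty, the \emph{gap} of $P$. A point $x$ lies in the gap if and only if $F_P(x)=\alpha$ and $x$ is not in the support of $P$. For such $x$, define
\[
R_r(P,x)=\frac{M_r(Y-x\;|\;Y>x)}{M_r(x-Y\;|\;Y<x)},
\]
where the means are taken under the conditional distributions. This ratio is continuous and strictly decreasing in $x$. Hence, for $r\in[-\infty,\infty]$ and $c\in[0,\infty]$, there is exactly one point $\kappa_{\alpha,r,c}(P)\in[q^-(P),q^+(P)]$ such that
\begin{equation}\label{eq:kappa}
\sign\big(\kappa_{\alpha,r,c}(P)-x\big)=\sign\big(R_r(P,x)-c\big)\quad\text{for all $x$ in the gap of $P$}.
\end{equation}
We call it a \emph{balanced quantile}.

For $c=\infty$ we obtain $q^-=-\VaR_\alpha$, and for $c=0$ we obtain $q^+$. If $0<c<\infty$, then $r=-\infty$ gives the mixed quantile $(cq^-+q^+)/(1+c)$, which is the only case that depends on $P$ through $q^\pm(P)$ alone. The choice $r=1$, $c=\alpha/(1-\alpha)$ gives the $\alpha$-quantile nearest to the mean. The case $\alpha=1/2$, $r=0$, $c=1$ is the definition of the median proposed by \citet{Jackson1921}.

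\begin{prop}\label{prop:suff}
The functionals $\mu_{\tau,r}$, $m_\lambda$ and $\kappa_{\alpha,r,c}$ are equivariant and monotone, and they have convex level sets.
\end{prop}
\begin{proof}
Equivariance is clear in all cases. Equation \eqref{eq:mu} has the form $\E\psi(Y-x)=0$ with $\psi$ strictly increasing, which gives the other two properties of $\mu_{\tau,r}$. The functional $m_\lambda$ is monotone. If $m_\lambda(P)=t$, the convex hull of the support of $P$ is $[t-\lambda w,t+(1-\lambda)w]$ for some $w\ge0$. These intervals are nested, so the level sets are convex.

Let $\kappa=\kappa_{\alpha,r,c}$. Suppose that $F_P^{-1}\le F_Q^{-1}$ and $\kappa(Q)<x<\kappa(P)$. Since $q^\pm(P)\le q^\pm(Q)$, the point $x$ lies in both gaps, and \eqref{eq:kappa} gives $R_r(Q,x)<c<R_r(P,x)$. But the order of the quantile functions on $(0,\alpha)$ and on $(\alpha,1)$ implies $R_r(P,x)\le R_r(Q,x)$. Hence $\kappa$ is monotone.

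Now let $\kappa(P)=\kappa(Q)=t$ and $P^*=pP+(1-p)Q$ with $p\in(0,1)$. Then $t$ is an $\alpha$-quantile of $P^*$. Suppose that $t<x<\kappa(P^*)$. Then $x$ lies in the gap of $P^*$, and $R_r(P^*,x)>c$. As $F_P(x),F_Q(x)\ge\alpha$ and $F_{P^*}(x)=\alpha$, the point $x$ also lies in the gaps of $P$ and $Q$. Therefore $R_r(P,x)<c$ and $R_r(Q,x)<c$; in particular $0<c<\infty$. The conditional distributions of $P^*$ on both sides of $x$ are the mixtures of those of $P$ and $Q$ with weights $p$ and $1-p$. Such mixing preserves the inequality $R_r<c$. For finite $r$, this holds because the inequality is linear in the pair of conditional distributions, and for $r=\pm\infty$ it follows by taking maxima or minima. This is a contradiction. The case $\kappa(P^*)<t$ is symmetric.
\end{proof}

\section{Equivariance and elicitability}\label{sec:main}

\subsection{Equivariant functionals with convex level sets}

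Call a class $\cP_0\subset\cP$ a \emph{test class} if it is convex, closed under translations and dense in $\cP$. Examples are $\cP_f$ and the class of distributions with a smooth, compactly supported density. Our main result is that there are no further examples beyond those in Proposition \ref{prop:suff}.

\begin{thm}\label{thm:main}
Let $\nu:\cP\to\R$ be equivariant and continuous, and let $\cP_0$ be a test class. Then $\nu$ has convex level sets relative to $\cP_0$ if and only if one of the following holds.
\begin{enumerate}
\item[(I)] $\nu=\mu_{\tau,r}$ for some $\tau\in(0,1)$ and $r\in(0,\infty)$.
\item[(II)] $\nu=m_\lambda$ for some $\lambda\in[0,1]$.
\item[(III)] $\nu=\kappa_{\alpha,r,c}$ for some $\alpha\in(0,1)$, $r\in[-\infty,\infty]$ and $c\in[0,\infty]$.
\end{enumerate}
\end{thm}

The proof is given in Section \ref{sec:proof}, and its plan is as follows. Although $\nu$ need not be continuous along mixtures, it is so among the distributions whose support is a given interval. If $\nu$ is constant on this set, we are in case (II). Otherwise almost every level set is cut out by a hyperplane, and homogeneity forces the hyperplane to be given by a power function. A positive exponent leads to (I), and the exponent zero shows that $\nu(P)$ is always an $\alpha$-quantile of $P$. To find out which one, we repeat the argument for supports consisting of two intervals. Here the main difficulty is to pass from local to global information. We do this by building distributions with prescribed support inside a single level set.

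\begin{cor}\label{cor:mon}
For an equivariant functional with convex level sets, continuity and monotonicity are equivalent. In particular, (I)--(III) is the complete list of monotone equivariant functionals with convex level sets.
\end{cor}
\begin{proof}
Monotonicity implies continuity. The converse follows from Theorem \ref{thm:main} and Proposition \ref{prop:suff}.
\end{proof}

\begin{rem}
The distortion functionals with convex level sets found by \citet{KouPeng2016} are $\mu_{1/2,1}$, the family (II), and the members of (III) with $r=-\infty$. Theorem \ref{thm:main} also applies if translations act by $\nu(Y+b)=\nu(Y)+\eta b$ for a constant $\eta$, as they do for the signed Choquet integrals of \citet{WangWei2020}. If $\eta\ne0$, consider $\nu/\eta$. If $\eta=0$, convex level sets and continuity give $\nu(X)=\nu(X+Y)=\nu(Y)$ for independent $X$ and $Y$, so $\nu=0$.
\end{rem}

\begin{rem}
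Within the class of generalized quantiles with smooth, strictly convex losses, \citet{Bellini2014} showed that positive homogeneity forces power losses. In Theorem \ref{thm:main} no loss function is given in advance. In decision theory, convexity of level sets is a form of the betweenness axiom of \citet{Dekel1986}, and equivariance is the constant risk aversion of \citet{SafraSegal1998}, who derive a form of disappointment aversion under further axioms.
\end{rem}

\subsection{Elicitable risk measures}

The next corollary imposes no regularity condition on the scoring function.

\begin{cor}\label{cor:elicit}
A continuous equivariant functional is elicitable relative to $\cP_f$ if and only if it is an $L^p$-quantile $\mu_{\tau,r}$. In this case it is elicitable relative to $\cP$.
\end{cor}
\begin{proof}
The function $s(x,y)=|\one\{x\ge y\}-\tau|\,|y-x|^{r+1}$ is strictly convex in $x$ and has first order condition \eqref{eq:mu}, so it elicits $\mu_{\tau,r}$. Conversely, let $s$ elicit $\nu$ relative to $\cP_f$. Then Theorem \ref{thm:main} applies. Put $h(p)=\nu(p\delta_0+(1-p)\delta_1)$ for $p\in[0,1]$. We have $h(p)=t$ if and only if
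\[
ps(t,0)+(1-p)s(t,1)\le ps(x,0)+(1-p)s(x,1)\quad\text{for all }x\in\R,
\]
so the level sets of $h$ are closed. In cases (II) and (III), $h$ is not constant and takes at most three values. This contradicts the connectedness of $[0,1]$.
\end{proof}

This is compatible with the usual statement that VaR is elicitable, which refers to the set of all $\alpha$-quantiles. Family (III) consists exactly of the continuous equivariant selections from this set that retain convex level sets.

\subsection{Expectiles}

The functionals $-\mu_{\tau,1}$ with $\tau\le1/2$ are coherent \citep{Bellini2014,Ziegel2016}, and so is $-\essinf$. The converse statement of \citet{Ziegel2016} and \citet{Delbaen2016} now follows without the axiom of monotonicity.

\begin{cor}\label{cor:exp}
Let $\nu$ be continuous and equivariant with convex level sets. If $\rho=-\nu$ is subadditive, then $\nu=\essinf$ or $\nu=\mu_{\tau,1}$ for some $\tau\in(0,1/2]$.
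\end{cor}
\begin{proof}
For disjoint events $A$ and $B$, each of probability $p\le1/2$, we have
\begin{equation}\label{eq:super}
2\nu(\one_A)\le\nu(\one_{A\cup B}),\qquad 2\nu(-\one_A)\le\nu(-\one_{A\cup B}).
\end{equation}
In case (II), the first inequality with $p<1/2$ reads $2\lambda\le\lambda$, so $\lambda=0$. In case (III), the second inequality with $\alpha/2<p<\min\{\alpha,1/2\}$ reads $0\le-1$, which is false. In case (I), equation \eqref{eq:mu} gives
\[
\nu(\one_A)\sim\Big(\frac{\tau p}{1-\tau}\Big)^{1/r},\qquad \nu(-\one_A)\sim-\Big(\frac{(1-\tau)p}{\tau}\Big)^{1/r}\qquad\text{as }p\to0.
\]
Thus \eqref{eq:super} implies $2\le2^{1/r}\le2$, that is, $r=1$. For $p=1/2$ the first inequality then becomes $2\tau\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Sufficiency is contained in Proposition \ref{prop:suff}. From now on, let $\nu$ be equivariant and continuous with convex level sets relative to $\cP_0$.

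We first note that $\nu$ has convex level sets relative to $\cP$. Let $\nu(P)=\nu(Q)=t$, and choose $P_n,Q_n\in\cP_0$ converging to $P,Q$. After translations that tend to zero, we may assume $\nu(P_n)=\nu(Q_n)=t$. Since
\[
d\big(pP_n+(1-p)Q_n,\,pP+(1-p)Q\big)\le\max\{d(P_n,P),d(Q_n,Q)\},
\]
continuity gives $\nu(pP+(1-p)Q)=t$.

\begin{lem}\label{lem:scale}
If $\nu(Y)=0$, and $S\ge0$ is bounded and independent of $Y$, then $\nu(SY)=0$.
\end{lem}
\begin{proof}
If $S$ takes finitely many values, the distribution of $SY$ is a finite mixture of distributions on which $\nu$ vanishes. A general $S$ is a uniform limit of such variables.
\end{proof}

A \emph{frame} is a set $K$ that is either a compact interval or the union of two disjoint compact intervals $K^-$ and $K^+$, with $K^-$ on the left. All intervals have positive length, and in the second case a number $\alpha\in(0,1)$ is fixed. Let $\cA(K)$ be the set of distributions that are concentrated on $K$ and, in the second case, give mass $\alpha$ to $K^-$. Let $\cS(K)\subset\cA(K)$ consist of those with support equal to $K$. Let $\cB(K)\subset\cS(K)$ consist of those with a density that is bounded and bounded away from zero on $K$.

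Put $\gamma=0$ if $K$ is an interval, and $\gamma=(1-\alpha)\one_{K^-}-\alpha\one_{K^+}$ otherwise. Then $\int\gamma\,dP=0$ for all $P\in\cA(K)$. Identifying distributions with densities, $\cB(K)$ is a relatively open convex subset of the closed affine space
\[
H(K)=\Big\{f\in L^\infty(K)\;\Big|\;\int f\,dx=1,\ \int\gamma f\,dx=0\Big\}.
\]
The linear span of $H(K)$ is $E(K)=\{f\in L^\infty(K)\;|\;\int\gamma f\,dx=0\}$.

\begin{lem}\label{lem:frame}
The set $\cB(K)$ is dense in $\cS(K)$. If $P\in\cS(K)$ and $P_n\in\cA(K)$ converge to $P$ in total variation, then $d(P_n,P)\to0$, and hence $\nu(P_n)\to\nu(P)$.
\end{lem}
\begin{proof}
The components of $K$ have fixed masses and can be treated separately, so let $K=[a,b]$. Extend all quantile functions by the values $a$ at $0$ and $b$ at $1$. Then $P\in\cS(K)$ if and only if $F_P^{-1}$ is continuous on $[0,1]$. Such a function is a uniform limit of strictly increasing, piecewise linear functions with the same end values, and these belong to elements of $\cB(K)$. For the second claim, $F_{P_n}^{-1}\to F_P^{-1}$ pointwise on $[0,1]$. Pointwise convergence of increasing functions to a continuous limit on $[0,1]$ is uniform.
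\end{proof}

The next lemma uses the separation of level sets that goes back to \citet{Osband1985}; compare \citet{Weber2006}, \citet{Lambert2008} and \citet{Steinwart2014}. We need a version in which level sets are allowed to have interior points.

\begin{lem}\label{lem:hyper}
Let $Q_-,Q_+\in\cB(K)$ with $\nu(Q_-)<\nu(Q_+)$. For all but countably many $t\in(\nu(Q_-),\nu(Q_+))$ there is a $\varphi\in L^\infty(K)$ such that
\[
\sign(\nu(P)-t)=\sign\int\varphi\,dP,\qquad P\in\cB(K).
\]
\end{lem}
\begin{proof}
In this proof $\cB=\cB(K)$ carries the topology of $L^\infty(K)$, for which $\nu$ is continuous by Lemma \ref{lem:frame}. A continuous function on an interval whose level sets are convex is monotone. Hence $\nu$ is monotone along every segment in $\cB$, and the subsets $\{\nu>t\}$, $\{\nu<t\}$, $\{\nu\ge t\}$, $\{\nu\le t\}$ of $\cB$ are convex. All but countably many $t\in(\nu(Q_-),\nu(Q_+))$ are attained at exactly one point $Q_0$ of the segment from $Q_-$ to $Q_+$. Fix such a $t$. By the Hahn--Banach theorem, there is a continuous affine function $\Lambda$ on $H(K)$ that is positive on the open set $\{\nu>t\}$ and negative on the open set $\{\nu<t\}$. As $Q_0$ lies in the closure of both sets, $\Lambda(Q_0)=0$.

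Suppose that $P\in\cB$ satisfies $\nu(P)=t$ and $\Lambda(P)>0$. For small $\theta>0$, the measure $(Q_0-\theta P)/(1-\theta)$ lies in the open set $\cB\cap\{\Lambda<0\}$. So does $W=(Q-\theta P)/(1-\theta)$ for some $Q\ne Q_0$ on the segment from $Q_0$ to $Q_+$. Then $\nu(W)\le t$, and $Q=\theta P+(1-\theta)W$ gives $\nu(Q)\le t$. This contradicts the choice of $t$. The case $\Lambda(P)<0$ is excluded in the same way. Thus $\sign(\nu-t)=\sign\Lambda$ on $\cB$.

It remains to represent $\Lambda$ by a function. By Lemma \ref{lem:frame} there is an $\varepsilon\in(0,1)$ such that
\[
\nu\big((1-\varepsilon)Q_-+\varepsilon P\big)<t<\nu\big((1-\varepsilon)Q_++\varepsilon P\big)\quad\text{for all }P\in\cB.
\]
It follows that $\Lambda$ is bounded on $\cB$. Extend $\Lambda$ linearly to $E(K)$, and let $0\ne f\in E(K)$. By adding suitable positive constants to $|f|$ on the components of $K$, we obtain a function $g\in E(K)$ with $\|g\|_1\le C\|f\|_1$, where $C$ depends only on $\alpha$. Both $g$ and $f+g$ are positive multiples of elements of $\cB$. Therefore $|\Lambda(f)|\le|\Lambda(f+g)|+|\Lambda(g)|\le C'\|f\|_1$ with $C'$ independent of $f$. So $\Lambda$ extends to a bounded linear functional on $L^1(K)$, which is given by some $\varphi\in L^\infty(K)$.
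\end{proof}

Translating $K$ and $\varphi$ by $-t$ puts us in the situation of the following lemma. Its proof is a local variant of the classical argument for homogeneous means; compare \citet[Theorem 84]{HLP1952}.

\begin{lem}\label{lem:power}
Suppose that $\nu$ takes both signs on $\cB(K)$, and that $\varphi\in L^\infty(K)$ satisfies $\sign\nu(P)=\sign\int\varphi\,dP$ on $\cB(K)$. Let $K_0$ be a frame in the interior of $K$ whose endpoints are sufficiently close to those of $K$. Then the following hold.
\begin{enumerate}
\item[(a)] If $P\in\cA(K)$ has a bounded density and $\nu(P)=0$, then $\int\varphi\,dP=0$.
\item[(b)] The integral $\int\varphi\,dP$ takes both signs on $\cB(K_0)$.
\item[(c)] There are $r,\beta\in\R$ such that, almost everywhere on each component of $K_0\setminus\{0\}$,
\[
\varphi(x)=\begin{cases}k|x|^r-\beta\gamma(x)/r,& r\ne0,\\ k+\beta\gamma(x)\log|x|,& r=0,\end{cases}
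\]
where the constant $k$ may depend on the component.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $Q_-,Q_0,Q_+\in\cB(K)$ with $\nu(Q_-)<0=\nu(Q_0)<\nu(Q_+)$. For $P$ as in (a), the mixture $(P+Q_0)/2$ lies in $\cB(K)$, and $\nu$ vanishes there. This proves (a).

Restrict $Q_\pm$ to $K_0$ and renormalize on each component. The resulting $Q'_\pm\in\cB(K_0)$ converge to $Q_\pm$ in total variation as $K_0$ approaches $K$. By Lemma \ref{lem:frame}, if $K_0$ is close enough to $K$, then both $\nu$ and $\int\varphi\,dP$ are positive at $Q'_+$ and negative at $Q'_-$. This proves (b).

For $\sigma$ so close to $1$ that multiplication by $\sigma$ maps each component of $K_0$ into the corresponding component of $K$, define
\[
\Lambda_\sigma(P)=\int\varphi(\sigma x)\,dP(x),\qquad P\in\cB(K_0).
\]
By (a), $\nu$ has no zero in the convex subsets $\{\Lambda_1>0\}$ and $\{\Lambda_1<0\}$ of $\cB(K_0)$. Since $\nu$ is continuous along segments and the two sets contain $Q'_+$ and $Q'_-$, it is positive on the first and negative on the second. Consequently $\nu$ vanishes on $\{\Lambda_1=0\}$. By homogeneity and (a), so does $\Lambda_\sigma$.

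The set $\{\Lambda_1=0\}$ is a nonempty, relatively open subset of a hyperplane in $H(K_0)$. Hence $\Lambda_\sigma$ is a multiple of $\Lambda_1$ on $H(K_0)$, and therefore on $E(K_0)$. This means that the function $x\mapsto\varphi(\sigma x)$ on $K_0$ belongs to the linear span of $\varphi$ and $\gamma$. As $\sigma\to1$, the quotients $(\varphi(\sigma x)-\varphi(x))/(\sigma-1)$ converge to $x\varphi'(x)$ in the sense of Schwartz distributions on the interior of $K_0$. A finite-dimensional subspace is closed, so
\[
x\varphi'=r\varphi+\beta\gamma
\]
for some $r,\beta\in\R$. On an open interval that avoids $0$ and on which $\gamma$ is constant, every distributional solution of this linear equation is a classical one. These solutions are the functions in (c).
\end{proof}

We now distinguish two cases according to the behaviour of $\nu$ on $\cS([0,1])$.

\paragraph{The constant case.}
Suppose that $\nu=\lambda$ on $\cS([0,1])$. By equivariance, $\nu=(1-\lambda)a+\lambda b$ on $\cS([a,b])$. Let $Y$ be non-constant with $\nu(Y)=0$, and put $a=\essinf Y$, $b=\esssup Y$.

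Suppose that $a>0$, and let $S$ be uniform on $[1,T]$ with $T\ge b/a$. Then $SY$ has support $[a,Tb]$, and Lemma \ref{lem:scale} gives $(1-\lambda)a+\lambda Tb=0$ for all such $T$. This forces $\lambda=0$ and $a=0$, a contradiction. In the same way, $b<0$ is impossible. So $a\le0\le b$, and for $S$ uniform on $[0,1]$ the support of $SY$ is $[a,b]$. Lemma \ref{lem:scale} now gives $(1-\lambda)a+\lambda b=0$. It follows that $\lambda\in[0,1]$ and, by translation, that $\nu=m_\lambda$. This is (II).

\paragraph{The non-constant case.}
Otherwise $\nu$ is not constant on $\cB([0,1])$, by Lemma \ref{lem:frame}. By Lemma \ref{lem:hyper}, Lemma \ref{lem:power} applies to an interval $K=[-t,1-t]$. Since $\gamma=0$, we get $\varphi(x)=k_+|x|^r$ for $x>0$ and $\varphi(x)=k_-|x|^r$ for $x<0$ on $K_0$. By part (b), $\varphi$ takes both signs on $K_0$. Hence $0$ is an interior point of $K_0$ and $k_+k_-<0$. As $\varphi$ is bounded, $r\ge0$. Put $\tau=|k_+|/(|k_+|+|k_-|)$.

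Let $Y$ be bounded with a bounded density, and let $x=\nu(Y)$. A small positive multiple of $Y-x$ is concentrated on $K_0$, so part (a) shows that $x$ solves \eqref{eq:mu}. The distributions with a bounded density are dense in $\cP$. If $r>0$, the continuity of $\nu$ and $\mu_{\tau,r}$ therefore gives $\nu=\mu_{\tau,r}$. This is (I).

If $r=0$, equation \eqref{eq:mu} says that $F_Y(x)=\tau$. We put $\alpha=\tau$. Since $q^-$ and $q^+$ are continuous, density yields
\begin{equation}\label{eq:between}
q^-(P)\le\nu(P)\le q^+(P),\qquad P\in\cP.
\end{equation}
In the rest of the proof we show that \eqref{eq:between} leads to (III). The letter $r$ is free again.

\paragraph{The choice of the quantile.}
Let $\cG$ be the set of all $P\in\cP$ whose gap contains $0$. For $P\in\cG$, let $U$ and $V$ have the conditional distributions of $-Y$ given $Y<0$ and of $Y$ given $Y>0$, and write
\[
R_r(P)=R_r(P,0)=M_r(V)/M_r(U).
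\]
The set $\cG$ is connected, because it is parametrized continuously by the convex set of pairs of quantile functions of $U$ and $V$. Let $\cZ=\{P\in\cG\;|\;\nu(P)=0\}$.

If $\cZ$ is empty, then $\nu$ has constant sign on $\cG$. If the sign is positive, then by translation $\nu(P)$ exceeds every point in the gap of $P$, so $\nu=q^+$ by \eqref{eq:between}. If it is negative, then $\nu=q^-$. Both functionals belong to (III), so we assume from now on that $\cZ$ is not empty.

\begin{lem}\label{lem:global}
There are $r\in[-\infty,\infty]$ and $c\in(0,\infty)$ such that $R_r=c$ on $\cZ$.
\end{lem}
\begin{proof}
If $R_{-\infty}$ or $R_\infty$ is constant on $\cZ$, there is nothing to prove. Otherwise there are $P_1,\dots,P_4\in\cZ$ with
\[
v_1/u_1<v_2/u_2,\qquad v_3/u_3<v_4/u_4.
\]
Here $u_j$ and $v_j$ are the essential infima of $U$ and $V$ under $P_j$ for $j=1,2$, and the essential suprema for $j=3,4$. For $N>1$ let $C_N=\{x\;|\;1/N\le|x|\le N\}$, and fix $T>1$ such that all four distributions are concentrated on $C_T$. Let $\mathcal{O}$ be the set of frames $K=[-b_-,-a_-]\cup[a_+,b_+]$ with
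\begin{equation}\label{eq:O}
0<a_\pm<T^{-2},\quad b_\pm>T^2,\quad \frac{v_1}{u_1}<\frac{a_+}{a_-}<\frac{v_2}{u_2},\quad \frac{v_3}{u_3}<\frac{b_+}{b_-}<\frac{v_4}{u_4}.
\end{equation}
These conditions on the four endpoints are open, and every $C_N$ lies in the interior of some $K\in\mathcal{O}$.

We claim that $\nu$ has a zero in $\cS(K)$ for each $K\in\mathcal{O}$. Let $Y_j$ have distribution $P_j$, and let $S_1,\dots,S_4$ be independent of the $Y_j$ and uniform on
\[
[a_+/v_1,\,T],\quad[a_-/u_2,\,T],\quad[1/T,\,b_-/u_3],\quad[1/T,\,b_+/v_4],
\]
respectively. Each of these intervals contains $[1/T,T]$. Hence the support of $S_jY_j$ consists of a negative interval containing $-1$ and a positive interval containing $1$. For $j=1,2$, the outer endpoints have modulus at most $T^2$, and the inner endpoints are
\[
-a_+u_1/v_1\ \text{ and }\ a_+\quad(j=1),\qquad -a_-\ \text{ and }\ a_-v_2/u_2\quad(j=2).
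\]
For $j=3,4$, the inner endpoints have modulus at least $T^{-2}$, and the outer endpoints are
\[
-b_-\ \text{ and }\ b_-v_3/u_3\quad(j=3),\qquad -b_+u_4/v_4\ \text{ and }\ b_+\quad(j=4).
\]
By \eqref{eq:O}, the union of the four supports is exactly $K$. The equally weighted mixture of the distributions of the $S_jY_j$ therefore lies in $\cS(K)$. By Lemma \ref{lem:scale} and the convexity of level sets, $\nu$ vanishes there. This proves the claim.

Fix an integer $N\ge T$ and a frame $K\in\mathcal{O}$ with $C_N$ in its interior. For small $\varepsilon>0$ the translates $K\pm\varepsilon$ also belong to $\mathcal{O}$, so $\nu$ takes the values $\mp\varepsilon$ on $\cS(K)$. By Lemma \ref{lem:frame}, it takes both signs on $\cB(K)$. Apply Lemma \ref{lem:hyper} with $t$ so close to $0$ that $K-t$ still belongs to $\mathcal{O}$ and has $C_N$ in its interior. Then apply Lemma \ref{lem:power} to $K-t$, with a frame $K_0$ that has $C_N$ in its interior. For absolutely continuous $P\in\cA(K_0)$, part (c) gives
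\[
\int\varphi\,dP=\begin{cases}\alpha k_-\E U^r+(1-\alpha)k_+\E V^r,&r\ne0,\\ \alpha k_-+(1-\alpha)k_++\beta\alpha(1-\alpha)(\E\log U-\E\log V),&r=0.\end{cases}
\]
By part (b), we have $k_-k_+<0$ in the first case and $\beta\ne0$ in the second. In both cases there is thus a constant $c_N\in(0,\infty)$ such that the integral vanishes if and only if $R_{r_N}(P)=c_N$, where $r_N=r$.

Let $Y$ have a distribution $P\in\cZ$ that is concentrated on $C_N$, and let $S$ be independent of $Y$ and uniform on $[1,1+\delta]$. For small $\delta>0$, the distribution of $SY$ lies in $\cA(K_0)$ and has a bounded density, and $\nu(SY)=0$ by Lemma \ref{lem:scale}. Passing from $Y$ to $SY$ does not change $R_{r_N}$, since both power means are multiplied by $M_{r_N}(S)$. Part (a) of Lemma \ref{lem:power} therefore gives $R_{r_N}(P)=c_N$.

Finally, let $N\to\infty$ along a subsequence on which $r_N$ converges to some $r\in[-\infty,\infty]$. Every $P\in\cZ$ is concentrated on $C_N$ for large $N$, and then $R_{r_N}(P)=c_N=R_{r_N}(P_1)$. In the limit, $R_r(P)=R_r(P_1)\in(0,\infty)$.
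\end{proof}

With $r$ and $c$ from Lemma \ref{lem:global}, let
\[
\cG_+=\{P\in\cG\;|\;R_r(P)>c\},\qquad\cG_-=\{P\in\cG\;|\;R_r(P)<c\}.
\]
For $P\in\cG$ and $\theta>0$, multiply $V$ by $\theta c/R_r(P)$ and leave $U$ unchanged. This defines a continuous map that sends $\cG\times(1,\infty)$ onto $\cG_+$ and $\cG\times(0,1)$ onto $\cG_-$. Both sets are therefore connected. By Lemma \ref{lem:global}, $\nu$ has no zero in either of them, so it has constant sign on each. To find the signs, translate an element of $\cZ$ by a small $\varepsilon>0$. The result lies in $\cG_+$, and $\nu$ takes the value $\varepsilon$ there. Translation by $-\varepsilon$ gives an element of $\cG_-$ at which $\nu$ takes the value $-\varepsilon$. Hence $\nu>0$ on $\cG_+$ and $\nu<0$ on $\cG_-$.

By translation and \eqref{eq:kappa}, for every $P\in\cP$ and every $x$ in its gap with $R_r(P,x)\ne c$,
\[
\sign(\nu(P)-x)=\sign(R_r(P,x)-c)=\sign(\kappa_{\alpha,r,c}(P)-x).
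\]
At most one point of the gap is excluded here, and both $\nu(P)$ and $\kappa_{\alpha,r,c}(P)$ lie in $[q^-(P),q^+(P)]$. Therefore $\nu=\kappa_{\alpha,r,c}$, which is (III). \hfill\qed

\section{Discussion}\label{sec:disc}

We have shown that convex level sets, together with equivariance and norm continuity, determine a risk measure up to at most three parameters. Subadditivity is needed only to select the expectiles and the worst-case loss from the resulting list. Monotonicity is not needed at all.

Continuity cannot be omitted. The smallest minimizer of $x\mapsto\E|Y-x|^{1/2}$ is equivariant and has convex level sets. On two-point distributions it is the lower median, so if it were in our list it would always be a median. But it takes the value $-1$ at $0.45\,\delta_{-1}+0.1\,\delta_0+0.45\,\delta_1$, whose only median is $0$. We do not know whether continuity can be omitted from Corollary \ref{cor:elicit}.

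In the coherent case, the proof of \citet{Ziegel2016} uses only mixtures of two-point distributions. No bound on the number of atoms is possible in Theorem \ref{thm:main}. Indeed, let $\cP_k$ be the class of distributions supported on at most $k\ge2$ points. The functional $P\mapsto\E_PY+d(P,\cP_k)$ is continuous and equivariant, and it agrees with the mean on $\cP_k$. It is not in our list, because the only member that agrees with the mean on two-point distributions is the mean itself.

Without positive homogeneity, monotonicity is no longer automatic. The Esscher functional $\E[Ye^Y]/\E[e^Y]$ is continuous, commutes with translations and has convex level sets, but it is not monotone. Our theorem does not cover risk measures that are not homogeneous, and in this respect it complements the results of \citet{Weber2006} and \citet{Delbaen2016}. Lemmas \ref{lem:frame} and \ref{lem:hyper} use no equivariance and may be of use in that setting as well.

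\end{document}
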